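\documentclass[11pt,reprint,notitlepage,nofootinbib,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\lsec}[1]{\textit{#1.---}}

\begin{document}
\title{Random Partial Transposition and the Cost of Testing Quantum Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An experiment on an unknown quantum device is usually a sequence of coherent runs, with only classical data carried between them. Lower bounds on the number of runs are hard to prove, because inputs and controls can be adapted as well as measurements. We relax such experiments to testers with positive partial transpose (PPT) across every subset of runs, and analyze them by transposing a random subset. First, the optimal one-parameter Fisher information is exactly additive under PPT testers. Hence repeating one experiment distinguishes any two known devices with the optimal number of runs, up to a constant factor, and PPT probes with PPT readout cannot beat the shot-noise limit. Second, $k$ runs of $t$ queries can detect that they share a Haar-random $d$-dimensional unitary only if $k^2t^3=\Omega(d)$. This holds even with inverse, conjugate and controlled queries, and forward and inverse queries attain it for all $k\geq2$ and $t$. Together, these results show that the relaxation is tight up to a constant factor for every pair of devices given in an unknown basis, whenever a PPT tester needs at most a small constant times $\sqrt{d/t^3}$ runs.
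\end{abstract}

\maketitle

\lsec{Introduction} Quantum memory can reduce the cost of characterizing a physical system exponentially~\cite{ACQ,CCHL}, but coherence is a limited resource. A typical experiment prepares a probe, calls the unknown device a few times, measures, and starts again. Each run may be designed using the outcomes of all earlier ones. How many runs are needed, and when does this freedom help?

For states, the standard example is purity testing. Two-copy measurements solve it with a constant number of samples, whereas adaptive single-copy measurements need $\Theta(\sqrt d)$~\cite{CCHL}. Lower bounds of this kind are usually proved by following likelihood ratios through a learning tree. For devices the analysis is harder. For example, it gives $\Omega(d^{2/7})$ runs for finding the symmetry class of a random evolution~\cite{ACQ,CCHL}, although $\Omega(\sqrt d)$ is known for unitarity~\cite{CWLY}, and Ref.~\cite{Liu} treats circular ensembles with probes of bounded entanglement. These bounds concern one call per run.

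Another approach replaces adaptive protocols by the convex set of PPT measurements~\cite{EW,Harrow}. Akresh and Beckey showed that this relaxation gives the optimal $\Omega(\sqrt d)$ bound for purity testing and bipartite product testing~\cite{AB}. With Leditzky, they extended the lower bound to all nontrivial unitarily invariant properties of states~\cite{ABL}. Reference~\cite{AB} closes by asking how widely partial transposition can give sharp bounds. Its proof transposes one copy at a time in a fixed averaged state. No such state is available when the experimenter chooses the inputs, feeds outputs back into the device, or runs it backwards.

Here we show that the relaxation remains sharp in this setting, for two general classes of problems. For any two known devices, PPT protocols need as many runs as plain repetition of one experiment, up to a universal constant (Theorem~\ref{thm:fisher}). For any two devices given in an unknown basis, the same holds until the number of runs reaches order $\sqrt{d/t^3}$, where $t$ is the number of calls per run (Theorem~\ref{thm:main}). The second result rests on a sharp bound for detecting that different runs see the same basis (Theorems~\ref{thm:frame} and~\ref{thm:protocol}). Its closest precedents are due to Ananth, Gulati and Lin. They showed that two parties without quantum communication cannot tell identical from independent Haar states~\cite{AGL1}, or, in several query models, Haar unitaries~\cite{AGL2}.

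Both lower bounds come from one observation. Transposing a run moves an operator inserted in that run from the ket to the bra. Averaging over the two choices turns the insertion into a derivative of the total probability, which is zero. Thus contributions from different runs become orthogonal after a \emph{random} partial transposition. This does the work of the martingale property in a learning tree, but needs no transcript.

\lsec{PPT Testers} We regard each run as a separate lab. There are $k$ labs and $T$ slots, in an order fixed in advance. Slot $q$ belongs to lab $\ell(q)$, and lab $i$ has $t_i$ slots. At each slot the experimenter supplies an input and receives an output. The slots of lab $i$ are filled by a \emph{process}, that is, a causal sequence of channels that may share a memory. We identify it with its Choi operator $C_i$.

Any experiment on these slots is described by a \emph{tester}~\cite{GW,CDP}. This is a finite family of positive operators $M_z$ whose sum $N$ obeys the causality constraints recalled in the End Matter. Outcome $z$ has probability
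\begin{align}
p_z=\tr[M_z(C_1\otimes\cdots\otimes C_k)].
\end{align}
Let $\Gamma_S$ transpose all inputs and outputs of the labs in $S$. We call the tester \emph{PPT} if
\begin{align}\label{eq:ppt}
M_z^{\Gamma_S}\succeq0\qquad\text{for all }z\text{ and all }S\subseteq[k].
\end{align}
With trivial inputs and two outcomes, this is the PPT-BOTH condition of Refs.~\cite{Harrow,AB}. PPT constraints on testers for a bipartite channel were studied in Ref.~\cite{Zhu}.

If the labs communicate only classically, the operator of each transcript is a tensor product of positive operators, so Eq.~\eqref{eq:ppt} holds. This covers adaptive sequences of runs with unlimited ancillas and arbitrary control within a run. Equation~\eqref{eq:ppt} also allows interleaved runs, two-way communication, and bound entangled probes and readouts that are PPT across every cut. The \emph{bias} of a two-outcome tester is the absolute difference between its acceptance probabilities under two hypotheses. We say that it distinguishes them if the bias is at least $1/3$.

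\lsec{Known Devices} Let $C(\theta)$ be a differentiable family of processes on an open interval. The Fisher information of a tester is $\sum_z\dot p_z^2/p_z$, with terms having $p_z=0$ omitted. Write $J(C)$ for its supremum over all testers on a single lab. For two processes, define the squared Hellinger distance
\begin{align}
h(C,C')\coloneqq\sup\ \frac12\sum_z\big(\sqrt{p_z}-\sqrt{p'_z}\big)^2,
\end{align}
again over all testers on a single lab.

\begin{theorem}[Additivity]\label{thm:fisher}
The supremum of the Fisher information of PPT testers on $C_1(\theta),\dots,C_k(\theta)$ equals $\sum_iJ(C_i)$. Moreover, every PPT tester distinguishes $\bigotimes_iC_i$ from $\bigotimes_iC_i'$ with bias at most
\begin{align}\label{eq:hellinger}
\pi\Big(\frac12\sum_ih(C_i,C_i')\Big)^{1/2}.
\end{align}
\end{theorem}

If every lab holds the same process, $\Omega(1/h)$ runs are therefore necessary. Conversely, take a tester that attains at least $h/2$ and repeat it $\lceil1/h\rceil$ times. The bias is then at least $1-e^{-1/2}>1/3$. So the PPT complexity is $\Theta(1/h)$ for every pair of processes. Unrestricted testers can do quadratically better, for instance on two nearby phase shifts.

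To sketch the proof, write $\dot C_i=L_iC_i+C_iL_i^\dagger$. The Fisher information is bounded by a quadratic form in $\sum_iL_i$, whose cross terms permit Heisenberg scaling. By Eq.~\eqref{eq:ppt}, the bound also holds after any $\Gamma_S$, which exchanges $L_iC_i$ and $C_iL_i^\dagger$ for $i\in S$. For uniformly random $S$, each cross term averages to a multiple of $\tr[N(\dot C_i\otimes\dot C_j\otimes\cdots)]=0$.

Theorem~\ref{thm:fisher} extends the shot-noise limit for unentangled probes~\cite{GLM}. This may be unexpected, since bound entangled states can have larger quantum Fisher information than any separable state~\cite{Czekaj,TV,Pal}. The theorem shows that, for fully PPT probes, a PPT readout accesses none of this advantage. The restriction on the readout is essential, as a multipartite version of the states in Refs.~\cite{HPHH,Pal} shows.

\begin{proposition}\label{prop:probe}
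Suppose each of $k$ labs applies $e^{i\theta\ketbra11}$ to one qubit. There is a probe with ancillas, PPT across every cut, for which an unrestricted readout has Fisher information at least $k^2/e$. Every PPT readout has Fisher information at most $k$.
\end{proposition}

\lsec{Devices in an Unknown Basis} In property testing the alternatives usually contain an unknown unitary $U$. Averaging over $U$ correlates the runs, so Theorem~\ref{thm:fisher} does not apply. We now bound the effect of these correlations. We allow a strong form of access, in which each \emph{query} applies
\begin{align}\label{eq:query}
V(U)\coloneqq\Id\oplus U\oplus U^\dagger\oplus\overline U\oplus U^{\mathsf T}.
\end{align}
The experimenter may thus choose the type of call in superposition. Let $F(U_1,\dots,U_k)$ be the acceptance probability when lab $i$ queries $U_i$.

\begin{theorem}[Shared versus independent bases]\label{thm:frame}
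Let $d\geq3$. Let $G$ be the unitary, orthogonal or compact symplectic group of $d\times d$ matrices, or a block-diagonal product of copies of one of them. For independent Haar-random $U,U_1,\dots,U_k\in G$, every PPT tester satisfies
\begin{multline}
|\E F(U,\dots,U)-\E F(U_1,\dots,U_k)|\\
\leq120\Big(\frac Td\sum_it_i^2\Big)^{1/2}.
\end{multline}
For $t$ queries per lab, the bound is $120\sqrt{k^2t^3/d}$.
\end{theorem}

For the proof, we start all labs at the same $U$ and let their unitaries diffuse independently. The acceptance probability changes at a rate given by the mixed derivative $\sum_{i\neq j}\nabla_i\cdot\nabla_jF$. The curvature of $G$ damps this term on a time scale $1/d$, so it suffices to bound it by $O(kt^{3/2}\sqrt d)$.

Three facts give this bound. Random transposition makes the contributions of different labs add in squares. Next, contracting the generators of two labs produces the operator $d\Phi$, with $\Phi$ the maximally entangled projector. A further transposition replaces it by the swap, which saves a factor $d$. This is the identity used in Ref.~\cite{AB}, read in the other direction. Finally, amplitudes are polynomials of degree $T$ on $G$, so their mean squared gradient is $O(Td)$ for $T\leq d$.

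The resulting trade-off is optimal in both $k$ and $t$.

\begin{theorem}[Matching protocol]\label{thm:protocol}
There are constants $c_1,d_0$ with the following property. If $G=\mathrm U(d)$, $d\geq d_0$, $k\geq2$ and $k^2t^3\geq c_1d$, then $k$ runs of $t$ queries distinguish the two cases with bias at least $0.9$. The protocol uses only $U$, $U^\dagger$ and one-way classical communication.
\end{theorem}

Half of the runs collect samples from $U\ket0$, and the others search for a repeated sample by amplitude amplification, as in quantum collision finding~\cite{BHT}.

We can now state the main result. A \emph{device} is a channel $\Lambda$ whose input and output each consist of at most one $d$-dimensional system, together with any auxiliary registers. Let $\Lambda_U$ be $\Lambda$ preceded by $U^\dagger$ and followed by $U$ on these systems. This includes sources of states, measurements, noise channels, and unitaries with control or direction bits. We are given $\Lambda^0_U$ or $\Lambda^1_U$ for a single Haar-random $U\in\mathrm U(d)$. A run with $t$ calls, taken alone, sees the twirled process
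\begin{align}
C^a\coloneqq\E_U\big[(\Lambda^a_U)^{\otimes t}\big],\qquad a\in\{0,1\}.
\end{align}
Let $k_{\rm PPT}$ be the least number of $t$-call runs with which a PPT tester distinguishes the two devices. Let $k_{\rm rep}$ be the least number when one $t$-call experiment is repeated independently and the outcomes are processed classically.

\begin{theorem}[Tightness in an unknown basis]\label{thm:main}
There is a universal $c>0$ such that, for all $d\geq3$, all $t$ and any two devices, $h=h(C^0,C^1)$ satisfies
\begin{align}
c\min\Big\{\frac1h,\sqrt{\frac d{t^3}}\Big\}\leq k_{\rm PPT}\leq k_{\rm rep}\leq\Big\lceil\frac1h\Big\rceil .
\end{align}
In particular, $k_{\rm rep}=O(k_{\rm PPT})$ whenever $k_{\rm PPT}<c\sqrt{d/t^3}$.
\end{theorem}

Here $1/0=\infty$. Below the threshold, a calculation about one run determines the cost of every adaptive protocol, and of every PPT tester, up to a constant. For properties with many alternatives we obtain a quadratic relation.

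\begin{corollary}\label{cor:property}
Consider two sets of channels on $\mathbb C^d$, $d\geq3$, each closed under changes of basis. Suppose a PPT tester with $k<c\sqrt{d/t^3}$ runs of $t$ calls decides between the sets with error at most $1/3$. Then so does a nonadaptive protocol with $O_t(k^2)$ runs of $t$ calls, where the constant depends only on $t$.
\end{corollary}

\lsec{Applications} Preparing $U\ket0$ takes one query, and independent unitaries give maximally mixed copies. Theorem~\ref{thm:frame} therefore contains the $\Omega(\sqrt d)$ purity bound of Ref.~\cite{AB}, and taking two blocks gives the product-testing bound. For these state problems, the bias bound $O(k^2/d)$ of Ref.~\cite{AB} is stronger than ours below the common threshold. The following consequences concern devices.

\begin{corollary}\label{cor:apps}
The following tasks need $\Theta(\sqrt d)$ runs, both for PPT testers and for nonadaptive protocols.

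(i) Deciding, with one forward call per run, whether a Haar-random evolution is unitary, orthogonal or symplectic ($d$ even).

(ii) For fixed $t$ and $d$ divisible by $2(t+1)$, deciding whether a unitary $W$, given in an unknown basis, has spectrum uniform on the $(t+1)$th or on the $2(t+1)$th roots of unity. Each run makes $t$ calls, each chosen classically to be $W$ or $W^\dagger$.

In (ii), a single run with $t+1$ calls suffices.
\end{corollary}

Part (i) closes the gap between the bounds $\Omega(d^{2/7})$ and $O(d)$ of Ref.~\cite{CCHL}. Part (ii) is an analogue for coherent depth of the replica separations in Ref.~\cite{YLD}. It also shows that the exponent of $d$ in Theorem~\ref{thm:main} is optimal for each fixed $t$.

\lsec{Conclusion and outlook} Averaging over partial transpositions extends the PPT method from copies of a state to adaptive experiments on devices. The relaxation is exact for one-parameter Fisher information and tight for any two known devices. In an unknown basis it stays tight up to order $\sqrt{d/t^3}$ runs, the scale at which runs can detect a shared unitary.

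Several questions remain. Our results do not say whether the relaxation is tight above this scale. Although Theorem~\ref{thm:frame} is sharp in $t$, we do not know whether the threshold in Theorem~\ref{thm:main} must decrease with $t$. We also do not know whether the quadratic loss in Corollary~\ref{cor:property} can be removed by allowing adaptivity.

\onecolumngrid
\section{End Matter}

\lsec{Preliminaries} Slot $q$ has input space $I_q$ and output space $O_q$. An operator $N$ is a \emph{normalization} if there are positive operators $N_q$, acting on the slots before $q$ and on $I_q$, such that
\begin{align}\label{eq:comb}
N=N_T\otimes\Id_{O_T},\qquad
\tr_{I_q}N_q=N_{q-1}\otimes\Id_{O_{q-1}},\qquad \tr N_1=1.
\end{align}
We use the following facts from Refs.~\cite{GW,CDP}. Experiments correspond exactly to families of positive operators whose sum is a normalization. For all processes, $\tr[N\bigotimes_iC_i]=1$. Filling every lab but one with a process leaves a normalization on the remaining lab.

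Composition of networks is given by the link product. It preserves positivity, and it commutes with $\Gamma_S$ if each internal wire is assigned to a lab and transposed with it. Hence placing fixed local circuits around the slots of a PPT tester gives a PPT tester. Likewise, a PPT probe followed by a PPT readout is a PPT tester.

For a PPT tester, $N^{\Gamma_S}\succeq0$. Taking partial traces gives $N_q^{\Gamma_S}\succeq0$, so $N^{\Gamma_S}$ is again a normalization. Throughout, $S$ denotes a uniformly random subset of $[k]$.

\lsec{Known Devices} We first derive a variational formula for one lab, in the form needed here. It is due to Fujiwara and Imai for channels~\cite{FI} and to Altherr and Yang for processes~\cite{AY}. Call $L$ \emph{admissible} if $\dot C=LC+CL^\dagger$. Then $\dot p_z=2\operatorname{Re}\tr[M_zLC]$, and Cauchy--Schwarz gives $\dot p_z^2\leq4p_z\tr[M_zLCL^\dagger]$. Therefore
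\begin{align}\label{eq:cs}
\sum_z\dot p_z^2/p_z\leq4\tr[NLCL^\dagger].
\end{align}

\begin{lemma}\label{lem:var}
If $J(C)<\infty$ and $\eta>0$, there is an admissible $L$ such that $4\tr[NLCL^\dagger]\leq J(C)+\eta$ for every normalization $N$ on that lab.
\end{lemma}
\begin{proof}
Let $g(N)=\inf_L4\tr[NLCL^\dagger]$. Suppose first that $N\succ0$. The state $\rho=\sqrt NC\sqrt N$ has a Hermitian logarithmic derivative $R$, with $\dot\rho=(R\rho+\rho R)/2$. The operator $L=N^{-1/2}RN^{1/2}/2$ is admissible and gives $4\tr[NLCL^\dagger]=\tr[\rho R^2]$. This is the Fisher information of the tester $\sqrt N\Pi_z\sqrt N$, where $\Pi_z$ are the spectral projectors of $R$. Thus $g(N)\leq J(C)$.

For singular $N$, let $N^\circ$ be the normalization proportional to the identity. Then $(1-\epsilon)g(N)\leq g((1-\epsilon)N+\epsilon N^\circ)\leq J(C)$ for all $\epsilon\in(0,1)$. Finally, the objective is linear in $N$ and convex in $L$. Both domains are convex and the first is compact, so Sion's minimax theorem gives the claim.
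\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
Independent testers form a PPT tester, and their Fisher informations add. So the supremum is at least $\sum_iJ(C_i)$. For the converse we may assume this sum is finite. Choose $L_i$ by Lemma~\ref{lem:var}.

Let $C^S$ and $L^S$ be $\bigotimes_iC_i$ and $\sum_iL_i$, with $C_i$ and $L_i$ complex conjugated for $i\in S$. Then $p_z=\tr[M_z^{\Gamma_S}C^S]$, and $L^S$ is admissible for $C^S$. Since $M_z^{\Gamma_S}\succeq0$, Eq.~\eqref{eq:cs} applies for every $S$. (For states and a fixed cut, this step appears in Ref.~\cite{Sirotin}.) Averaging gives
\begin{align}
\sum_z\dot p_z^2/p_z\leq4\,\E_S\tr\big[N\,(L^SC^SL^{S\dagger})^{\Gamma_S}\big].
\end{align}
Expand both sums over labs. In the term $(i,i)$, lab $i$ holds $L_iC_iL_i^\dagger$ and every other lab holds its process, whatever $S$ is. This term is at most $J(C_i)+\eta$.

In the term $(i,j)$ with $i\neq j$, lab $i$ holds $L_iC_i$ if $i\notin S$ and $C_iL_i^\dagger$ if $i\in S$. Its average is $\dot C_i/2$, and independently the average in lab $j$ is $\dot C_j/2$. The term thus equals the derivative $\partial_{\theta_i}\partial_{\theta_j}$ of $\tr[N\bigotimes_lC_l(\theta_l)]=1$, and vanishes. Letting $\eta\to0$ proves additivity.

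For Eq.~\eqref{eq:hellinger}, take $C_i(\theta)=(1-\theta)C_i+\theta C_i'$ on $(0,1)$. By Cauchy--Schwarz,
\begin{align}
(p'-p)^2=(\sqrt{p'}-\sqrt p)^2(\sqrt{p'}+\sqrt p)^2
\leq(\sqrt{p'}-\sqrt p)^2\,\frac{(1-\theta)p+\theta p'}{\theta(1-\theta)}.
\end{align}
Hence $J(C_i(\theta))\leq2h(C_i,C_i')/[\theta(1-\theta)]$. A tester that accepts with probability $P(\theta)$ has Fisher information at least $4\dot P^2$. Additivity now gives $\dot P^2\leq\sum_ih(C_i,C_i')/[2\theta(1-\theta)]$. Integrate $|\dot P|$, using $\int_0^1[\theta(1-\theta)]^{-1/2}d\theta=\pi$.
\end{proof}

\lsec{Mixed Second Derivatives} Fix a PPT tester $\{M,N-M\}$. Write $\kk X=\sum_x\ket x\otimes X\ket x$. If slot $q$ holds a unitary $V_q$, the acceptance probability is $\bra vM\ket v$, where $v=\bigotimes_q\kk{V_q}$.

For each slot, let $A_{q,1},\dots,A_{q,m}$ be anti-Hermitian matrices with
\begin{align}\label{eq:orth}
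\tr[A_{q,b}^\dagger A_{q,c}]=4\delta_{bc}.
\end{align}
Let $E_{q,b}$ act on slot $q$ by $\kk X\mapsto\kk{XA_{q,b}}$. We call it an \emph{insertion}. Let $\partial_{i,b}$ be the derivative under which $V_q$ moves with velocity $V_qA_{q,b}$ in all slots of lab $i$. Define
\begin{align}
D^q_{j,b}\coloneqq\sum_{r<q,\ \ell(r)=j}E_{r,b},\qquad
K_{q,j}\coloneqq\sum_b\bra{D^q_{j,b}v}N\ket{D^q_{j,b}v},\qquad
K_q\coloneqq\sum_jK_{q,j}.
\end{align}

\begin{lemma}\label{lem:hessian}
The acceptance probability $F$ satisfies
\begin{align}
\Big|\sum_{i\neq j}\sum_b\partial_{i,b}\partial_{j,b}F\Big|\leq16\Big(\sum_qt_{\ell(q)}K_q\Big)^{1/2}.
\end{align}
\end{lemma}

\begin{proof}
If $x$ is a sum of vectors obtained from $v$ by insertions, let $x^S$ be the same expression with all $V_q$ and $A_{q,b}$ conjugated in the labs of $S$. Write $\langle x,y\rangle_S=\bra{x^S}N^{\Gamma_S}\ket{y^S}$ and $\|x\|_S^2=\langle x,x\rangle_S$. We use two rules.

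\emph{Exchange.} If $x=\bigotimes_ix_i$ and $y=\bigotimes_iy_i$ are products across labs, then $\bra{x^S}Z^{\Gamma_S}\ket{y^S}$ equals $\bra xZ\ket y$ with $x_i$ and $y_i$ exchanged for all $i\in S$. In particular $\|v\|_S=1$ and $K_{q,j}=\sum_b\|D^q_{j,b}v\|_S^2$ for every $S$.

\emph{Causality.} Let $x,y$ be vectors on the slots before $q$, and let $w=\bigotimes_{r>q}\kk{V_r}$. We have $\tr_O\kk Y\langle\!\langle X|=(X^\dagger Y)^{\mathsf T}$. So Eq.~\eqref{eq:comb} removes the later slots one at a time, giving
\begin{align}\label{eq:causal}
\big(\bra x\otimes\langle\!\langle X|\otimes\bra w\big)\,N\,\big(\ket y\otimes\kk Y\otimes\ket w\big)
=\tr\big[\bra xN_q\ket y\,(X^\dagger Y)^{\mathsf T}\big].
\end{align}
Here $\bra xN_q\ket y$ is an operator on $I_q$. The same rule holds for each $N^{\Gamma_S}$.

\emph{Step 1: cancellation.} Let $x$ and $y$ each be obtained from $v$ by insertions. Suppose that the latest insertion in $x$ and $y$ together lies in slot $q$, and that it is the only insertion in lab $\ell(q)$. Then
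\begin{align}\label{eq:cancel}
\E_S\langle x,y\rangle_S=0.
\end{align}
Indeed, by the exchange rule, changing whether $\ell(q)\in S$ moves this insertion between ket and bra and alters nothing else. By Eq.~\eqref{eq:causal}, the sum of the two values contains the factor $(A_{q,b}+A_{q,b}^\dagger)^{\mathsf T}=0$.

For a set $B$ of labs, put $D^q_{B,b}=\sum_{j\in B}D^q_{j,b}$. Equation~\eqref{eq:cancel} removes all cross terms between labs, so
\begin{align}\label{eq:first}
\E_S\sum_b\|D^q_{B,b}v\|_S^2=\sum_{j\in B}K_{q,j}.
\end{align}

\emph{Step 2: one contraction.} If $i=\ell(q)\notin B$, we claim that for every $S$,
\begin{align}\label{eq:swap}
\Big\|\sum_bE_{q,b}D^q_{B,b}v\Big\|_S^2\leq4\sum_b\|D^q_{B,b}v\|_S^2.
\end{align}
Our hypotheses are preserved by transposing the tester and conjugating the data, so we may take $S=\emptyset$. On the slots before $q$, the vector $D^q_{B,b}v$ has the form $u\otimes z_b$. The factor $u$ belongs to lab $i$ and does not depend on $b$. Set $R_{bc}=\bra{u\otimes z_b}N_q\ket{u\otimes z_c}$. Then
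\begin{align}
R_{bc}^{\mathsf T}=\bra{\overline u\otimes z_b}N_q^{\Gamma_{\{i\}}}\ket{\overline u\otimes z_c}.
\end{align}
The PPT condition therefore makes $P=\sum_{b,c}\ketbra bc\otimes R_{bc}^{\mathsf T}$ positive. By Eq.~\eqref{eq:causal}, the right side of Eq.~\eqref{eq:swap} is $4\tr P$, and the left side is $\tr[PY]$ with
\begin{align}
Y=\sum_{b,c}\ketbra cb\otimes A_{q,b}^\dagger A_{q,c}.
\end{align}
It remains to show $\|Y\|\leq4$. Let $e_\alpha$ run over the matrix units $\ketbra xy$. The corresponding operator is
\begin{align}
Y_0=\sum_{\alpha,\beta}\ketbra\beta\alpha\otimes e_\alpha^\dagger e_\beta
=\sum_{x,y,y'}\ketbra{x,y'}{x,y}\otimes\ketbra y{y'}.
\end{align}
This is the identity tensored with a swap, so $\|Y_0\|=1$. Write $A_{q,b}=\sum_\alpha W_{\alpha b}e_\alpha$. Then $Y=(W^{\mathsf T}\otimes\Id)Y_0(\overline W\otimes\Id)$, and $W^\dagger W=4\Id$ by Eq.~\eqref{eq:orth}. This proves Eq.~\eqref{eq:swap}.

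\emph{Step 3: summing over labs.} Let $B$ be a uniformly random set of labs, independent of $S$. For $i\notin B$, define
\begin{align}
\zeta_i=\sum_{q:\,\ell(q)=i}\sum_bE_{q,b}D^q_{B,b}v,\qquad \zeta=\sum_{i\notin B}\zeta_i.
\end{align}
Take distinct $i,l\notin B$. In each term of $\langle\zeta_l,\zeta_i\rangle_S$, the latest insertion lies in lab $i$ or lab $l$. Each of these labs has exactly one insertion, because the other two insertions lie in $B$. Thus Eq.~\eqref{eq:cancel} applies. Cauchy--Schwarz over the slots of each lab, followed by Eqs.~\eqref{eq:swap} and~\eqref{eq:first}, gives
\begin{align}
\E_S\|\zeta\|_S^2=\sum_{i\notin B}\E_S\|\zeta_i\|_S^2
\leq4\sum_{i\notin B}t_i\sum_{q:\,\ell(q)=i}\ \sum_{j\in B}K_{q,j}.
\end{align}
An ordered pair $i\neq j$ has $i\notin B$ and $j\in B$ with probability $1/4$. Hence $\E_{B,S}\|\zeta\|_S^2\leq\sum_qt_{\ell(q)}K_q$.

Now put $Z=M-N/2$, so that $F-1/2=\bra vZ\ket v$. For $i\neq j$, the derivative $\partial_{i,b}\partial_{j,b}F$ has four terms, according to whether each derivative falls on the ket or the bra. By the exchange rule, their sum is four times the average over $S$ of the term with both derivatives on the ket. Also,
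\begin{align}
\sum_{i\neq j}\sum_b\partial_{i,b}\partial_{j,b}v
=2\sum_{r<q,\ \ell(r)\neq\ell(q)}\sum_bE_{q,b}E_{r,b}v=8\,\E_B\,\zeta.
\end{align}
Therefore
\begin{align}
\sum_{i\neq j}\sum_b\partial_{i,b}\partial_{j,b}F=32\,\E_{B,S}\bra{v^S}Z^{\Gamma_S}\ket{\zeta^S}.
\end{align}
The PPT condition says $-N^{\Gamma_S}/2\preceq Z^{\Gamma_S}\preceq N^{\Gamma_S}/2$. So each matrix element has modulus at most $\|v\|_S\|\zeta\|_S/2=\|\zeta\|_S/2$. Jensen's inequality completes the proof.
\end{proof}

\lsec{Unknown Bases} Let $G$ be a compact connected group of unitary matrices, with Lie algebra $\mathfrak g$ of dimension $m$. Let $b$ run over an orthonormal basis of $\mathfrak g$ for the inner product $\tr[a^\dagger b]$. Suppose that, for some $\kappa>0$,
\begin{align}\label{eq:group}
\sum_bb^\dagger b\preceq d\,\Id,\qquad
\sum_b[b,[b,a]]=-\kappa a\quad\text{for all }a\in\mathfrak g.
\end{align}
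The first condition holds for any orthonormal set of $d\times d$ matrices. The Killing forms of $\mathrm{SU}(d)$, $\mathrm{SO}(d)$ and the symplectic group give $\kappa=2d$, $d-2$ and $d+2$, respectively. Both conditions pass to block-diagonal products with the same constants.

Put $X_bf(U)=\frac d{d\epsilon}f(Ue^{\epsilon b})|_{\epsilon=0}$, and define $\nabla=(X_b)_b$, $\Delta=\sum_bX_b^2$ and $P_s=e^{s\Delta}$. A polynomial on $G$ means a polynomial in the entries of $U$ and $\overline U$. The next lemma collects two standard facts. The second is the gradient formula behind the Bakry--\'Emery criterion~\cite{BE}. Short proofs are in the Supplemental Material.

\begin{lemma}\label{lem:heat}
Assume Eq.~\eqref{eq:group}.

(a) On polynomials of degree at most $T$, the eigenvalues of $-\Delta$ are at most $T(d+T)$.

(b) For each $s\geq0$ there is a random pair $(g,O)\in G\times\mathrm O(m)$ such that, for all polynomials $f$,
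\begin{align}
P_sf(U)=\E f(Ug),\qquad\nabla P_sf(U)=e^{-\kappa s/4}\,\E\big[O\,(\nabla f)(Ug)\big].
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Since $\sum_it_i^2\geq T$, the bound is trivial if $2T\geq d$. Otherwise $F$ has degree less than $d$, so each of its monomials omits a row from every block. Dividing that row by the determinant maps Haar measure on $\mathrm U(d)$ or $\mathrm O(d)$ to Haar measure on $\mathrm{SU}(d)$ or $\mathrm{SO}(d)$, and does not change the monomial. We may therefore assume that $G$ is connected and satisfies Eq.~\eqref{eq:group} with $\kappa\geq d/3$.

Differentiating Eq.~\eqref{eq:query} gives $X_bV(U)=V(U)A_b$, where
\begin{align}
A_b=0\oplus b\oplus(-UbU^\dagger)\oplus\overline b\oplus\big(-\overline{UbU^\dagger}\big).
\end{align}
These matrices are anti-Hermitian and satisfy Eq.~\eqref{eq:orth}. So Lemma~\ref{lem:hessian} applies at every point of $G^k$, and each lab may use its own orthonormal basis of $\mathfrak g$. The numbers $K_q$ do not depend on these bases.

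Define $\varphi(s)=\E_U(P_s^{\otimes k}F)(U,\dots,U)$. The quantity to be bounded is $|\varphi(0)-\varphi(\infty)|$. For any polynomial $f$ on $G^k$, the Laplacian of $U\mapsto f(U,\dots,U)$ has Haar mean zero. Hence
\begin{align}
\varphi'(s)&=\E_U\sum_i(\Delta_iP_s^{\otimes k}F)(U,\dots,U)
=-\E_U\sum_{i\neq j}\sum_b(X_{i,b}X_{j,b}P_s^{\otimes k}F)(U,\dots,U)\nonumber\\
&=-e^{-\kappa s/2}\,\E\sum_{i\neq j}\sum_b\big((O_i\nabla_i)_b(O_j\nabla_j)_bF\big)(Ug_1,\dots,Ug_k),
\end{align}
where $(g_i,O_i)$ are independent copies of the pair in Lemma~\ref{lem:heat}(b). Each $O_i$ only changes the orthonormal basis used by lab $i$. Lemma~\ref{lem:hessian} and Jensen's inequality give
\begin{align}\label{eq:phi}
|\varphi'(s)|\leq16\,e^{-\kappa s/2}\Big(\sum_qt_{\ell(q)}\,\E K_q(Ug_1,\dots,Ug_k)\Big)^{1/2}.
\end{align}

To bound $\E K_q$, fix $g_1,\dots,g_k$ and set $U_i=Ug_i$. Consider
\begin{align}
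\psi_S(U)=\big(\tr_{I_q}N_q^{\Gamma_S}\big)^{1/2}\Big(\bigotimes_{r<q}\kk{V(U_{\ell(r)})}\Big)^S.
\end{align}
This is a unit vector whose entries are polynomials of degree at most $T$. Let lab $i$ use the basis $\{U_i^\dagger bU_i\}_b$. Then $D^q_{[k],b}$ differentiates the slots before $q$ along $U\mapsto e^{\epsilon b}U$. By Eq.~\eqref{eq:first} with $B=[k]$, and by causality,
\begin{align}
K_q=\E_S\sum_b\Big\|\frac d{d\epsilon}\psi_S(e^{\epsilon b}U)\Big|_{\epsilon=0}\Big\|^2.
\end{align}
Left and right derivatives define the same Laplacian. Integrating by parts and using Lemma~\ref{lem:heat}(a),
\begin{align}
\E_UK_q=\E_S\E_U\langle\psi_S,-\Delta\psi_S\rangle\leq T(d+T).
\end{align}
Insert this in Eq.~\eqref{eq:phi}, note that $\sum_qt_{\ell(q)}=\sum_it_i^2$, and integrate over $s$. Since $\kappa\geq d/3$ and $T<d/2$,
\begin{equation*}
|\varphi(0)-\varphi(\infty)|\leq\frac{32}\kappa\Big(T(d+T)\sum_it_i^2\Big)^{1/2}
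\leq120\Big(\frac Td\sum_it_i^2\Big)^{1/2}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For either $a$, a call to $\Lambda_U^a$ is a fixed local circuit with two queries to $U$. So Theorem~\ref{thm:frame} applies with $2t$ queries per lab. Giving every lab an independent basis changes the acceptance probability by at most $120\sqrt{8k^2t^3/d}$. After this change, the labs hold $(C^a)^{\otimes k}$. By Eq.~\eqref{eq:hellinger}, the original bias is at most
\begin{align}\label{eq:master}
\pi\sqrt{kh/2}+720\sqrt{k^2t^3/d}.
\end{align}
If the bias is at least $1/3$, one of the two terms is at least $1/6$. This proves the lower bound with $c=1/4320$.

For the upper bound, each run conjugates the device by its own fresh Haar-random unitary. Whatever $U$ is, the runs then see independent copies of $C^a$. As noted after Theorem~\ref{thm:fisher}, $\lceil1/h\rceil$ repetitions suffice.
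\end{proof}

\appendix
\section{Supplemental Material}

\subsection{Heat Flow Details}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
(a) Let $\pi$ be the defining representation, and let $\varrho$ be half the sum of the positive roots. Polynomials of degree at most $T$ are matrix coefficients of $(1\oplus\pi\oplus\overline\pi)^{\otimes T}$. On a component of highest weight $\mu$, the operator $-\Delta$ acts as $|\mu|^2+2\langle\mu,\varrho\rangle$. The weight $\mu$ is a sum of at most $T$ weights $w$ of $\pi$ or $\overline\pi$.

Each such weight has $|w|\leq1$, because the operator norm is at most the Hilbert--Schmidt norm. If $\lambda$ is the highest weight of a component containing $w$, then
\begin{align}
2\langle w,\varrho\rangle\leq|\lambda|^2+2\langle\lambda,\varrho\rangle\leq d
\end{align}
by Eq.~\eqref{eq:group}. The eigenvalue is thus at most $T^2+Td$.

(b) The structure constants $c_{abe}=\tr[[a,b]^\dagger e]$ are real and totally antisymmetric. They satisfy $[X_a,X_b]=\sum_ec_{abe}X_e$ and $\sum_{a,e}c_{abe}c_{ab'e}=\kappa\delta_{bb'}$. Define antisymmetric matrices $(R_a)_{be}=-c_{abe}/2$, and let $\mathcal L=\sum_a(X_a+R_a)^2$ act on vector-valued polynomials. We have $\sum_aR_a^2=-\frac\kappa4\Id$ and
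\begin{align}
2\sum_a(R_aX_a\nabla f)_b=-\frac12\sum_{a,e}c_{abe}[X_a,X_e]f=\frac\kappa2X_bf.
\end{align}
Since $\Delta$ commutes with each $X_b$, it follows that $\mathcal L\nabla f=\nabla(\Delta+\kappa/4)f$. Therefore $\nabla P_sf=e^{-\kappa s/4}e^{s\mathcal L}\nabla f$.

The operator $e^{\epsilon(X_a+R_a)}$ sends $y(U)$ to $e^{\epsilon R_a}y(Ue^{\epsilon a})$. Take a product of $n$ independent such operators, each with $a$ uniform in the basis and $\epsilon=\pm\sqrt{2ms/n}$ with a uniform sign. It sends $y(U)$ to $Oy(Ug)$ for a random $(g,O)\in G\times\mathrm O(m)$. On polynomials of any fixed degree, its mean is $(1+s\mathcal L/n+O(n^{-2}))^n$, which tends to $e^{s\mathcal L}$. The same calculation without $R_a$ shows that $\E f(Ug)\to P_sf(U)$. Since $G\times\mathrm O(m)$ is compact, the laws of $(g,O)$ have a weak limit point, and it has the required properties.
\end{proof}

\subsection{The Matching Protocol}

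\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Fix $\eta>0$ with $40\eta^{3/2}\leq1/100$, and let $d$ be large. Let $u$ be the largest odd integer not exceeding $\min\{t,\eta d^{1/3}\}$, so $u$ is at least a third of this minimum. Set
\begin{align}
m=\big\lceil20\sqrt{d/u}\big\rceil,\qquad n=\lceil m/u\rceil,\qquad\mu=nu^2m/d.
\end{align}
Then $\mu\geq400$, $u^2m/d\leq1/100$ and $m\geq u$. As $d\to\infty$, we have $m\to\infty$ and $m/d\to0$, uniformly in $t$.

The first $\lfloor k/2\rfloor$ labs prepare $U_i\ket0$ a total of $m$ times and measure in the computational basis. They announce a set $X$ of exactly $m$ basis labels that contains all their outcomes. The remaining labs perform $n$ trials in total. In a trial, lab $j$ prepares $U_j\ket0$, applies $(u-1)/2$ steps of amplitude amplification towards $X$, and tests membership in $X$. This uses $u$ queries and succeeds with probability
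\begin{align}
\sin^2\big(u\arcsin\sqrt{w_j}\big),\qquad w_j=\sum_{x\in X}|\bra xU_j\ket0|^2.
\end{align}
This probability is at most $u^2w_j$. If $u^2w_j\leq0.03$, it is at least $0.99u^2w_j$. The protocol accepts if more than $1.5\mu$ trials succeed.

The labs have enough queries if $kt\geq12m$, because $\lfloor k/2\rfloor\geq k/3$, $\lfloor t/u\rfloor\geq t/(2u)$ and $n\leq2m/u$. Now $m=O(\max\{\sqrt{d/t},d^{1/3}\})$. The hypothesis gives both $kt\geq\sqrt{c_1d/t}$ and $kt\geq(c_1d)^{1/3}$, so a large enough $c_1$ suffices.

The squared moduli of the entries of a Haar-random state have the $\mathrm{Dirichlet}(1,\dots,1)$ law. If the unitaries are independent, then given $X$ each $w_j$ has law $\mathrm{Beta}(m,d-m)$. Its mean is $m/d$ and its relative variance is at most $1/m$. With probability $1-o(1)$, the conditional mean number of successes is therefore at most $1.1\mu$.

If the unitary is shared, the $m$ samples add $m$ to the total Dirichlet parameter of $X$. The common value $w_j$ then has law $\mathrm{Beta}(2m,d-m)$, so it lies between $1.95m/d$ and $2.05m/d$ with probability $1-o(1)$. On this event the conditional mean lies between $1.9\mu$ and $2.05\mu$.

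Given $X$ and the unitaries, the trials are independent. By Chebyshev's inequality, the error in each case is at most $2.05\mu/(0.4\mu)^2+o(1)$, which is below $0.05$ for large $d$.
\end{proof}

\subsection{A Fully PPT Probe}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Let $D\geq k^2$ be a power of two, and let $H$ be the real symmetric orthogonal Hadamard matrix of order $D$. On $\mathbb C^D\otimes\mathbb C^D$, following Ref.~\cite{HPHH}, set
\begin{align}
X=D^{-3/2}\sum_{a,b}H_{ab}\ketbra{ab}{ba},\qquad
Y_0=|X|=\frac{\Id}{D^2},\qquad
Y_1=|X^\Gamma|=D^{-3/2}\sum_a\ketbra{aa}{aa}.
\end{align}
Arrange the labs on a line. Each holds a qubit, and each adjacent pair shares two $D$-dimensional registers. Define
\begin{align}
\rho=\frac w2\Big[\sum_{x\in\{0,1\}^k}\ketbra xx\otimes\bigotimes_{i<k}Y_{x_i\oplus x_{i+1}}
+\big(\ketbra{0^k}{1^k}+\ketbra{1^k}{0^k}\big)\otimes X^{\otimes(k-1)}\Big],
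\end{align}
where $w=(1+D^{-1/2})^{-(k-1)}\geq1/e$ makes the trace one.

The first sum is unchanged by $\Gamma_S$. The second term moves to the pair of complementary strings indicating $S$ and $S^c$, and $X$ becomes $X^\Gamma$ on the edges cut by $S$. The diagonal blocks at these two strings equal the absolute value of this Hermitian off-diagonal block. Hence $\rho^{\Gamma_S}\succeq0$ for every $S$.

After the phase shifts, measure $(e^{-i\phi}\ketbra{0^k}{1^k}+\mathrm{h.c.})\otimes(D^2X)^{\otimes(k-1)}$. The outcomes $\pm1$ have probabilities $w[1\pm\cos(k\theta-\phi)]/2$. When $\sin(k\theta-\phi)\neq0$, the Fisher information is $wk^2$. One phase shift has $J=1$, so Theorem~\ref{thm:fisher} bounds every PPT readout by $k$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:property}]
Take one channel from each set. The tester distinguishes them in a Haar-random basis, so Theorem~\ref{thm:main} gives $h\geq c/k$. Total variation distance is at least the squared Hellinger distance. Hence some two-outcome $t$-call tester separates the twirled processes by at least $c/k$.

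All twirled processes commute with $(\overline U\otimes U)^{\otimes t}$. By Schur--Weyl duality, they span a real space of dimension $r\leq(2t)!$. Acceptance probabilities of two-outcome testers form a compact spanning set of linear functionals on this space. Choose $r$ of them with determinant of maximal modulus. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$.

So for every pair of channels from opposite sets, one of these $r$ fixed testers has a gap of at least $c/(kr)$. Estimate all $r$ acceptance probabilities to within $c/(3kr)$, twirling the device afresh in each run. By Hoeffding's inequality, this takes $O(r^3k^2\log(2r))$ runs. Only one of the two sets can contain a channel consistent with the estimates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For the upper bounds we use the following result of Ref.~\cite{ALL}. The overlap $\tr[\rho\sigma]$ can be estimated to constant error, with constant failure probability, from $O(\sqrt d)$ copies of each state. The copies are measured individually and nonadaptively in shared random bases. By conjugating the bases used for $\sigma$, one can also estimate $\tr[\rho\overline\sigma]$.

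(i) Each of the three groups acts irreducibly on $\mathbb C^d$. One forward call to a fresh Haar-random element is therefore the completely depolarizing channel. By Theorem~\ref{thm:frame}, the three acceptance probabilities of any PPT tester lie within $O(k/\sqrt d)$ of one another.

For the upper bound, let $\psi=U\ket0$ and $\phi=\Omega^{-1}U\Omega\ket0$, where $\Omega$ is the symplectic form. The quantity $|\psi^{\mathsf T}\psi|^2$ equals $1$ in the orthogonal case and has mean $O(1/d)$ in the other two. The quantity $|\phi^{\mathsf T}\psi|^2$ equals $1$ in the symplectic case and has mean $O(1/d)$ in the unitary case. Estimating both identifies the class.

(ii) The device reads a classical direction bit and applies $W$ or $W^\dagger$. Each call contributes one entry of $W$ and one of $W^\dagger$ to the Choi operator. So each entry of the twirled process is a conjugation-invariant linear function of $W^{\otimes t}\otimes(W^\dagger)^{\otimes t}$. By Schur--Weyl duality, it is a polynomial in the traces $\tr W^r$ with $|r|\leq t$. For $r\neq0$ these vanish under both hypotheses. Thus $h=0$, and Theorem~\ref{thm:main} gives $k=\Omega(\sqrt{d/t^3})$.

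Under the first hypothesis $W^{t+1}=\Id$. Under the second, $W^{t+1}$ is a traceless unitary. For a Haar-random $\chi$, the states $W^t\chi$ and $W^\dagger\chi$ therefore have squared overlap $1$ in the first case, and mean squared overlap $1/(d+1)$ in the second. Each is prepared with at most $t$ calls, so $O(\sqrt d)$ runs suffice.

Finally, apply $W^{t+1}$ to half of a maximally entangled state. The result is the same state in the first case and an orthogonal state in the second. One run with $t+1$ calls thus decides with certainty.
\end{proof}

\end{document}
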